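# Existence of Energy Functions for Lossless Power Systems with Grid-Forming and Grid-Following Inverters: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Direct methods of transient stability assessment require an energy function, which is widely believed to be lost once grid-following (GFL) inverters operate beside grid-forming (GFM) inverters. This paper determines when one exists. The network is lossless and quasi-static, each GFM inverter obeys a swing equation at fixed voltage magnitude, and each GFL inverter is a current source with an arbitrary smooth $dq$-frame controller that is stable on a stiff bus. It is proved that a finite amount of GFM damping per unit of GFL rating provides a local energy function on all sufficiently strong networks if and only if the steady-state active power of the GFL controller is independent of its terminal voltage. The usual model with constant nonzero active current fails this test and can oscillate at arbitrarily large GFM damping coefficients. For a proportional phase-locked loop with power feedforward, the energy function is obtained in closed form. It is valid at all angles, above a voltage floor, in inductive networks of any size that meet an explicit short-circuit ratio bound, and the constant in its damping requirement is sharp. A sum rule shows that no controller with nonzero output and constant or drooping reactive power removes the need for damping. Finally, for a given controllable group of inverters, one damping index decides, except at its borderline value, whether every lossless extension of the group has an energy function of any form.

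## I. Introduction

Inverter-based resources supply a growing share of electric power, and their response to a fault is set by software. Two families of control are in use. A grid-following (GFL) inverter injects a controlled current, which it aligns with the terminal voltage, usually through a phase-locked loop (PLL). A grid-forming (GFM) inverter imposes a voltage and moves its angle in response to active power, as a synchronous machine does. The two will share networks for a long time, so operators need to know whether a mixed system regains synchronism after a large disturbance.

Much is known about small disturbances. Grid strength is measured by the generalized short-circuit ratio [2]. The passivity of linearized loads and machines with respect to transient energy flow was studied in [3], and the effect of GFL units on the passivity margin at GFM buses was computed in [4]. These results do not say how large a disturbance the system survives.

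For that question the classical tool is the direct method. It compares the energy at fault clearing with the energy at an unstable equilibrium point (UEP) near the stable equilibrium point (SEP) [5]. An energy function exists for lossless networks with constant active power loads [6]. Voltage-dependent active power makes the defining integral path dependent [7]. With transfer conductances there is no general energy function [8], and oscillations can occur [9]. Recent constructions cover current-limited GFM networks [10] and inverters with PI controllers [11].

For mixed systems, [12] observed that constant-current GFL inverters create couplings resembling transfer conductances. It concluded that global energy functions generally do not exist, and computed stability boundaries for two inverters instead. In [13], small-gain Lyapunov functions were constructed within angle limits for first-order inverter models. Tang, Zhao and Zhang [1] retained PLL integrators and virtual inertia. They proposed a local energy function with a closest-UEP criterion, and argued that its decay depends on sufficient GFM damping.

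That work raises the question studied here: for which GFL controllers can GFM damping restore an energy function, and how much damping is needed? The failure of one candidate function cannot settle this, because another might succeed. The contributions, all for lossless networks, are as follows.

1) GFL controllers are classified. Finite GFM damping restores a local energy function on all sufficiently strong networks exactly when the steady-state active power does not depend on voltage (Theorems 2 and 4). For these controllers, a critical energy criterion of the form proposed in [1] is rigorous.

2) For a proportional PLL with power feedforward in an inductive network, an energy function is given in closed form, under explicit bounds on voltage, grid strength and damping (Theorem 1). The damping constant is sharp. A sum rule limits the improvement available from other controllers with constant or drooping reactive power (Theorem 3).

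3) For a given controllable group of inverters, the exact damping threshold for all lossless extensions is identified (Theorem 5). Sufficiency is classical dissipativity theory [14]. Known converse passivity theorems allow an arbitrary passive environment [15], [16]. The converse proved here is nonlinear and uses only GFM inverters and lossless branches with phase shifters.

## II. Mathematical Model of the Mixed GFM–GFL System

### A. AC Network Modeling

Consider $n$ GFL inverters, indexed by $l$, with currents $i_l$ and terminal voltages $u_l=U_le^{j\vartheta_l}$. The $m$ GFM inverters, indexed by $k$, impose voltages $v_k=E_ke^{j\theta_k}$ with fixed $E_k$. The slack bus has index $k=0$ and $\theta_0=0$. Angles are real numbers and are not reduced modulo $2\pi$.

The network is *lossless*: its Kron-reduced admittance matrix is $-j\mathbf B$ with $\mathbf B$ Hermitian. Reactive shunts and ideal phase shifters are allowed. Loads at GFM buses draw constant power and are included in the set points.

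Partition $\mathbf B$ into GFL buses ($L$) and voltage-source buses ($M$), and assume that $\mathbf B_L$ is invertible. With $\mathbf X=\mathbf B_L^{-1}$ and $\mathbf H=-\mathbf X\mathbf B_{LM}$,

$$\mathbf u=\mathbf u^o+j\mathbf X\mathbf i,\qquad \mathbf u^o=\mathbf H\mathbf v. \tag{1}$$

The network is called *inductive* if $\mathbf X\succeq0$. The source currents are $-j\tilde{\mathbf B}\mathbf v-\mathbf H^*\mathbf i$, where $\tilde{\mathbf B}=\mathbf B_M+\mathbf B_{ML}\mathbf H$. The GFM swing equations are therefore

$$\mathbf M\ddot\theta+\mathbf D\dot\theta+\nabla W(\theta)=\mathbf F, \tag{2}$$

where $\mathbf M$ and $\mathbf D$ are positive diagonal matrices and

$$W=\tfrac12\mathbf v^*\tilde{\mathbf B}\mathbf v-\sum_kP_k^{\rm ref}\theta_k,\qquad F_k=\operatorname{Re}\sum_l\bar i_lH_{lk}v_k .$$

Since $\mathbf F^\top\dot\theta=\operatorname{Im}(\mathbf i^*\dot{\mathbf u}^o)$, the classical energy $V_0=\frac12\dot\theta^\top\mathbf M\dot\theta+W+\frac12\mathbf i^*\mathbf X\mathbf i$ satisfies

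$$\dot V_0=-\dot\theta^\top\mathbf D\dot\theta+\sum_l\operatorname{Im}(\bar i_l\dot u_l). \tag{3}$$

For a positive diagonal matrix $\mathbf R$ of GFL ratings, define

$$\rho(\mathbf R)=\|\mathbf R^{1/2}\mathbf X\mathbf R^{1/2}\|,\qquad A_{lk}=|H_{lk}|E_k\quad(k\ge1).$$

Here $1/\rho$ is the generalized short-circuit ratio. Because $|\dot u_l^o|\le\sum_kA_{lk}|\dot\theta_k|$ and $\mathbf D$ is diagonal, for $\nu\ge0$,

$$\mathbf D\succ\nu\mathbf A^\top\mathbf R\mathbf A\ \Longrightarrow\ \nu\|\mathbf R^{1/2}\dot{\mathbf u}^o\|^2<\dot\theta^\top\mathbf D\dot\theta\quad\text{whenever }\dot\theta\ne0. \tag{4}$$

### B. Dynamic Model of GFL Inverters

A GFL inverter of rating $R$ has a frame angle $\delta$ and internal states $z$:

$$(\dot\delta,\dot z)=f(z,ue^{-j\delta}),\qquad i=R\,e^{j\delta}h(z), \tag{5}$$

with $f$ and $h$ smooth. The states may include PLL integrators, filters, current loops and outer power loops. In the relative state $x=(\delta-\vartheta,z)$, the dynamics read $\dot x=\hat f(x,U)-(\dot\vartheta,0)$.

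**Assumption 1 (stability on a stiff bus).** For each constant $U$ in a neighborhood of a compact interval $\mathcal I\subset(0,\infty)$ of positive length, $\dot x=\hat f(x,U)$ has an equilibrium $x^*(U)$. It is smooth in $U$, has a Hurwitz Jacobian, and satisfies $|\delta-\vartheta|<\pi$.

The steady-state power per unit of rating is written $S(U)=P(U)+jQ(U)$. The controller is *power regulating* if $P$ is constant on $\mathcal I$.

Fix any compact set $\mathcal K$ of pairs $(x,U)$, with $U\in\mathcal I$ and $|\delta-\vartheta|<\pi$, such that $x$ is attracted to $x^*(U)$ when the voltage is frozen. Require $\mathcal K$ to contain a neighborhood of $(x^*(U),U)$ for each interior $U$. Let $\Omega$ be the set of system states in which every GFL inverter lies in $\mathcal K$. No further restriction is placed on GFM angles or frequencies.

Two controllers serve as examples. The first is the *constant-current* model of [1], with a PI-type PLL and $h=I^d+jI^q$. It has $P(U)=I^dU$.

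The second is a normalized proportional PLL with *power feedforward*. It filters the voltage magnitude and divides the power reference by the result:

$$T\dot\delta=u^q/\hat U,\qquad T\dot{\hat U}=u^d-\hat U,\qquad i=e^{j\delta}\,\overline{S^{\rm ref}}/\hat U,$$

where $u^d+ju^q=ue^{-j\delta}$ and $S^{\rm ref}\neq0$. With $w=\hat Ue^{j\delta}$, this is

$$T\dot w=u-w,\qquad \bar i=S^{\rm ref}/w. \tag{6}$$

### C. Energy Functions and Oscillations

An *energy function* on a set of states is a real function that does not increase along any trajectory segment in that set, and that decreases strictly along every such segment on which a GFM angle moves. A periodic orbit on which a GFM angle moves is called an *oscillation*. An oscillation excludes every energy function, whatever its form or regularity.

The Hopf theorem [17] is used in the following form. Suppose that, in a smooth one-parameter family, a simple nonzero pair of eigenvalues of an equilibrium crosses the imaginary axis transversally, while all other eigenvalues have negative real parts. Then nonconstant periodic orbits exist arbitrarily near the equilibrium, at parameter values arbitrarily near the crossing. In both applications below, the GFL subsystem is asymptotically stable when $\theta$ is frozen, so these orbits are oscillations.

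## III. Transient Stability Analysis

### A. Local Energy Function

First let every GFL inverter use (6), with its own $T_l$ and $S_l^{\rm ref}$. Choose a voltage floor $U_{\min}>0$ and put

$$g_l=|S_l^{\rm ref}|/U_{\min}^2,\qquad \mathbf G=\operatorname{diag}(g_l),\qquad T=\max_lT_l .$$

With $\log w_l=\ln\hat U_l+j\delta_l$, the candidate is

$$V=V_0-\sum_l\operatorname{Im}\Big[S_l^{\rm ref}\Big(\log w_l+\frac{u_l}{w_l}\Big)\Big]+\sum_l\frac{T}{T_l}\,g_l|u_l-w_l|^2. \tag{7}$$

The last sum is a squared-velocity correction in the spirit of Brayton and Moser [18].

**Theorem 1.** *Suppose that the network is lossless and inductive, and that*

$$\rho(\mathbf G)\le\frac12\Big(1+\frac{\min_lT_l}{T}\Big),\qquad \mathbf D\succ T\mathbf A^\top\mathbf G\mathbf A. \tag{8}$$

*Then (7) is an energy function on $\{\hat U_l>U_{\min}\text{ for all }l\}$. There, $\dot V=0$ only if $\dot\theta=0$ and $\mathbf u=\mathbf w$.*

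*Proof.* Write $\langle a,b\rangle=\operatorname{Re}(a^*b)$, $\rho=\rho(\mathbf G)$, $t_l=T_l/T$ and $\tilde{\mathbf X}=\mathbf G^{1/2}\mathbf X\mathbf G^{1/2}$. Define

$$\mathbf y=\mathbf G^{1/2}\dot{\mathbf w},\qquad \mathbf q=j\mathbf G^{-1/2}\frac{d\mathbf i}{dt},\qquad \mathbf a=\mathbf G^{1/2}\dot{\mathbf u}^o .$$

By (1), $\mathbf G^{1/2}\dot{\mathbf u}=\mathbf a+\tilde{\mathbf X}\mathbf q$. Since $d\bar i_l/dt=-S_l^{\rm ref}\dot w_l/w_l^2$, the voltage floor gives $|q_l|\le|y_l|$. Using $u_l-w_l=T_l\dot w_l$,

$$\frac{d}{dt}\operatorname{Im}\Big[S_l^{\rm ref}\Big(\log w_l+\frac{u_l}{w_l}\Big)\Big]
=\operatorname{Im}(\bar i_l\dot u_l)-T_l\operatorname{Im}\frac{S_l^{\rm ref}\dot w_l^2}{w_l^2}
=\operatorname{Im}(\bar i_l\dot u_l)+T_l\langle y_l,q_l\rangle .$$

The last sum in (7) has derivative $2T\langle\mathbf y,\mathbf a+\tilde{\mathbf X}\mathbf q-\mathbf y\rangle$. Together with (3),

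$$\dot V=-\dot\theta^\top\mathbf D\dot\theta+T\Big[2\langle\mathbf y,\tilde{\mathbf X}\mathbf q\rangle-\sum_lt_l\langle y_l,q_l\rangle+2\langle\mathbf y,\mathbf a\rangle-2\|\mathbf y\|^2\Big].$$

Since $0\preceq\tilde{\mathbf X}\preceq\rho\mathbf I$,

$$2\langle\mathbf y,\tilde{\mathbf X}\mathbf q\rangle\le\tfrac12\langle\mathbf y+\mathbf q,\tilde{\mathbf X}(\mathbf y+\mathbf q)\rangle\le\rho\big(\|\mathbf y\|^2+\langle\mathbf y,\mathbf q\rangle\big).$$

The first two terms in the bracket thus total at most $\sum_l(\rho+|\rho-t_l|)|y_l|^2$. By (8), $\rho+|\rho-t_l|=\max(t_l,2\rho-t_l)\le1$. Hence

$$\dot V\le-\big(\dot\theta^\top\mathbf D\dot\theta-T\|\mathbf a\|^2\big)-T\|\mathbf y-\mathbf a\|^2, \tag{9}$$

and (4) completes the proof. ∎

Condition (8) involves no angles and no inertias. For equal time constants, its first part requires only a generalized short-circuit ratio of $1/U_{\min}^2$, on the base $|S_l^{\rm ref}|$. By the Cauchy–Schwarz inequality, its second part follows from the local tests $D_k>T\sum_lg_lA_{lk}\sum_{k'}A_{lk'}$.

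The next result covers every power-regulating controller, including those with PI-type PLLs. It uses a composite function of the kind familiar from singular perturbation theory [19].

**Theorem 2.** *Let a power-regulating controller satisfy Assumption 1. There are constants $\rho_0>0$ and $\nu<\infty$, depending only on the controller and on $\mathcal K$, such that every lossless system using this controller and satisfying*

$$\rho(\mathbf R)\le\rho_0,\qquad \mathbf D\succ\nu\mathbf A^\top\mathbf R\mathbf A \tag{10}$$

*has a smooth energy function $V$ on $\Omega$. Moreover, $\dot V=0$ only if $\dot\theta=0$ and every GFL inverter is at its steady state.*

*Proof.* Let $\varepsilon=|x-x^*(U)|$, and let $\Phi_t(x,U)$ be the flow at frozen voltage. Convergence is uniformly exponential on the compact set $\mathcal K$, so some $t_1$ gives $|\Phi_{t_1}-x^*|^2\le\varepsilon^2/2$ there. Define

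$$L(x,U)=\int_0^{t_1}|\Phi_t(x,U)-x^*(U)|^2dt,\qquad \Pi=P\vartheta+\int^U\frac{Q(s)}{s}\,ds .$$

Then $\nabla_xL\cdot\hat f=|\Phi_{t_1}-x^*|^2-\varepsilon^2\le-\varepsilon^2/2$. The function $L$ is smooth, nonnegative and zero at the steady states, so its full gradient is $O(\varepsilon)$ on $\mathcal K$.

Also $u\bar i=RS(U)+O(R\varepsilon)$. Because $P$ is constant, $\dot\Pi=\operatorname{Im}(S(U)\dot u/u)$. Finally, $\dot\delta$ and $\dot z$ vanish when $\varepsilon=0$. For a constant $C$ depending only on the controller and $\mathcal K$, these facts give

$$\operatorname{Im}(\bar i\dot u)+R(\dot L-\dot\Pi)\le R\big(C\varepsilon|\dot u|-\tfrac12\varepsilon^2\big),\qquad |di/dt|\le CR\varepsilon .$$

Take

$$V=V_0+\sum_lR_l(L_l-\Pi_l). \tag{11}$$

Put $e^2=\sum_lR_l\varepsilon_l^2$ and $a=\|\mathbf R^{1/2}\dot{\mathbf u}^o\|$. By (1), $\|\mathbf R^{1/2}\dot{\mathbf u}\|\le a+C\rho(\mathbf R)e$. With $\rho_0=1/(4C^2)$,

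$$\dot V\le-\dot\theta^\top\mathbf D\dot\theta+Cae-\tfrac14e^2=-\big(\dot\theta^\top\mathbf D\dot\theta-C^2a^2\big)-\big(Ca-\tfrac12e\big)^2 .$$

The claim follows from (4) with $\nu=C^2$. ∎

Finitely many controller types may be mixed, by taking the largest $C$.

### B. Critical Energy and Stability Index

At an equilibrium, the correction terms in (7) and (11) vanish. Up to a constant, $V$ then equals the structure-preserving potential of [6], with the GFL inverters treated as static injections. UEP energies can thus be computed from a power flow model.

Normalize $V$ to zero at the SEP. Let $\Omega_0$ be a closed subset of the domain in Theorem 1 or 2 that contains the SEP and is bounded in all variables except $\dot\theta$. An *exit point* is a point of $\Omega_0$ whose trajectory does not remain in $\Omega_0$ for any interval of positive length. Following the form proposed in [1], set

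$$V_{cr}=\min\Big\{\inf_{\text{other equilibria in }\Omega_0}V,\ \inf_{\text{exit points}}V\Big\}. \tag{12}$$

**Corollary 1.** *Under the hypotheses of Theorem 1 or 2, every trajectory that starts in $\Omega_0$ with $V<V_{cr}$ converges to the SEP.*

*Proof.* As $V$ does not increase, the trajectory meets no exit point and stays in $\Omega_0$. The kinetic term bounds $\dot\theta$. By LaSalle's principle, the limit set consists of equilibria with $V<V_{cr}$. The SEP is the only such equilibrium. ∎

Suppose that $V_{cr}>0$ and that the clearing state lies in $\Omega_0$ with energy $V_{t_c}$. A positive value of the index $(V_{cr}-V_{t_c})/V_{cr}$ of [1] then certifies stability.

Counting only exit points prevents a small GFL inverter from limiting $V_{cr}$ through its voltage floor. Under (6),

$$T_l\frac{d}{dt}(w_l-u_l^o)=-(w_l-u_l^o)+j(\mathbf X\mathbf i)_l-T_l\dot u_l^o .$$

A trajectory can therefore leave through a face $|w_l-u_l^o|=r_l$ only if

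$$\sum_{l'}|X_{ll'}|\frac{|S_{l'}^{\rm ref}|}{U_{\min}}+T_l\sum_kA_{lk}|\dot\theta_k|\ge r_l . \tag{13}$$

When $r_l$ exceeds the first sum, this requires kinetic energy in the GFM inverters.

### C. Effects of GFM Damping

It is natural to ask whether a better controller could remove the damping requirement. Linearize one GFL inverter at a voltage $u$ of magnitude $U$. For a fixed angle $\varphi$, put $b=jue^{-j\varphi}$ and perturb the voltage by $\Delta u=b\,\eta(t)$ with $\eta$ real. This is the direction in which a GFM inverter lagging by $\varphi$ moves $u$.

Let $Y_\varphi(s)$ be the transfer function from $\eta$ to $\operatorname{Im}(b\,\Delta\bar i)/R$. Define the negative damping

$$d_\varphi(\omega)=\frac{\operatorname{Im}Y_\varphi(j\omega)}{\omega},\qquad d^*=\sup_{\varphi,\ \omega>0}d_\varphi(\omega).$$

**Theorem 3.** *Let a power-regulating controller satisfy Assumption 1. Let $U$ be an interior voltage with $S(U)\ne0$ and $Q'(U)\le0$.*

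*(a) Whatever the controller dynamics,*

$$\frac2\pi\int_0^\infty d_\varphi(\omega)\,d\omega=P\sin2\varphi-Q\cos2\varphi-UQ'\sin^2\varphi . \tag{14}$$

*In particular $d^*>0$. If $|Y_\varphi(j\omega)|\le|S|/(T\omega)$ for all $\varphi$ and $\omega>0$, then $d^*\ge\frac{\pi^2}{16}T|S|$.*

*(b) For every $\nu<d^*/U^2$ and every $\rho_0>0$, some lossless inductive system with one GFL and one GFM inverter satisfies (10) and has an oscillation in $\Omega$.*

*(c) The factor $T$ in the damping condition of (8) cannot be replaced by a smaller one.*

*Proof.* (a) The function $Y_\varphi$ is stable by Assumption 1. It is strictly proper because $i$ depends only on the state. Hence $(Y_\varphi(s)-Y_\varphi(0))/s$ is stable and strictly proper. Its real part on the imaginary axis is $d_\varphi$, and its impulse response starts at $-Y_\varphi(0)$. Fourier inversion (the Kramers–Kronig relation) shows that the left side of (14) equals $-Y_\varphi(0)$.

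In steady state $\bar i=S(U)/u$, and the perturbation has $\Delta U=U\eta\sin\varphi$. Therefore

$$Y_\varphi(0)=\operatorname{Im}\big[US'\sin\varphi\cdot je^{-j\varphi}+Se^{-2j\varphi}\big].$$

Substituting $S'=jQ'$ gives (14). For a suitable $\varphi$, its right side is at least $|S|$, so $d^*>0$. Under the bandwidth bound,

$$\frac\pi2|S|\le\int_0^\infty\min\Big(d^*,\frac{|S|}{T\omega^2}\Big)d\omega=2\sqrt{d^*|S|/T}.$$

(b) Choose $\varphi$ and $\omega$ with $d_\varphi(\omega)>\max(\nu U^2,0)$, and fix $0<H<1/2$. Connect the GFL bus to the GFM bus and to the slack bus through reactances $X/H$ and $X/(1-H)$. Set $v_1=ue^{-j\varphi}$, and choose the slack voltage and $P_1^{\rm ref}$ to make this an equilibrium. Then $A=HU$.

For small $X$, the GFL subsystem is stable and $\rho\le\rho_0$. Let $\mathcal T(s)$ be its transfer function from $\Delta\theta_1$ to $\Delta F_1$. Since $\Delta u^o=Hb\,\Delta\theta_1$, the function $\mathcal T$ tends to $RH^2Y_\varphi$ plus a real constant as $X\to0$. Fix $X$ so small that

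$$D_*:=\operatorname{Im}\mathcal T(j\omega)/\omega>\max(\nu RA^2,0).$$

Take a large inertia $M$. Add a branch from the GFM bus to the slack bus, with a phase shifter if needed, so that $W''=M\omega^2$, and readjust $P_1^{\rm ref}$. The equation $Ms^2+Ds+M\omega^2=\mathcal T(s)$ has a simple root near $j\omega$ with

$$\operatorname{Re}s=\frac{D_*-D}{2M}+O(M^{-2}).$$

The expansion is smooth in $D$. Apart from this root and its conjugate, the eigenvalues are close to those of the stable GFL subsystem. The Hopf theorem gives an oscillation with $D$ close to $D_*$, so (10) holds.

(c) For (6), $Y_\varphi(s)=\operatorname{Im}(Se^{-2j\varphi})/(1+Ts)$, so $d^*=T|S|$. The oscillations in (b) lie arbitrarily near an equilibrium of voltage $U$. Let $U$ decrease to $U_{\min}$. ∎

At unity power factor, (14) is positive whenever the GFL terminal leads the GFM inverter by an angle between $0$ and $90^\circ$. Tuning can move the negative damping to other frequencies, but it cannot change its integral. Among controllers obeying the same bandwidth bound, (6) is within a factor $16/\pi^2$ of the smallest possible $d^*$.

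### D. Effects of Voltage-Dependent Active Power

**Theorem 4.** *Let a controller satisfy Assumption 1 and fail to be power regulating. For every $\nu$ and every $\rho_0>0$, some lossless inductive system with one GFL and three GFM inverters satisfies (10) and has an oscillation in $\Omega$. No phase shifters are needed, and all bus angle differences can be arbitrarily small.*

*Proof.* Choose an interior voltage $U^*$ with $P'(U^*)\ne0$, and a small $\phi>0$. Set $\theta_1=-\phi$, $\theta_2=\phi$ and $\theta_3=0$, with all source magnitudes equal to $E=U^*/\cos\phi$. Place the GFL inverter at the midpoint of a fixed line between GFM inverters 1 and 2. The set points will be chosen to make these angles an equilibrium.

For small $R$, the GFL subsystem is stable and $\rho\le\rho_0$. Its steady-state voltage $u(\theta)$ is $C^1$-close to $(v_1+v_2)/2$. In steady state,

$$\mathbf F^\top d\theta=R\big(P\,d\vartheta+Q\,d\ln U\big)-d\big(\tfrac12X|i|^2\big).$$

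Taking the exterior derivative gives

$$\frac{\partial F_2}{\partial\theta_1}-\frac{\partial F_1}{\partial\theta_2}=RP'(U)\frac{\partial(U,\vartheta)}{\partial(\theta_1,\theta_2)}=R\big(\tfrac12P'(U^*)E\sin\phi+o(1)\big)\neq0. \tag{15}$$

Let $\mathbf K=\nabla^2W-\partial\mathbf F/\partial\theta$. By (15), $K_{12}=-\beta+\epsilon$ and $K_{21}=-\beta-\epsilon$ with $0<|\epsilon|<\beta$ for small $R$. Connect inverter 3 to inverters 1 and 2 by lines with synchronizing coefficient $\beta$. Connect all three to the slack bus by lines that equalize the diagonal of $\mathbf K$. Then

$$\mathbf K=k\mathbf I-\beta\mathbf 1\mathbf 1^\top+\epsilon(\mathbf e_1\mathbf e_2^\top-\mathbf e_2\mathbf e_1^\top),$$

where $k$ can be arbitrarily large. The eigenvalues are $k+\chi$, where

$$\chi^3+3\beta\chi^2+\epsilon^2\chi+\beta\epsilon^2=0 .$$

Three real roots would require $\epsilon^4\ge9\beta^2\epsilon^2$, by Newton's inequality. For large $k$, the matrix $\mathbf K$ thus has one positive eigenvalue and a nonreal pair $\Lambda,\bar\Lambda$ with $\operatorname{Re}\Lambda>0$.

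Give each GFM inverter damping $1/\mu$ and inertia $M_0/\mu^2$. As $\mu\to0$, all but six eigenvalues of the system tend to those of the stable GFL subsystem. The other six are $s=\mu\varsigma$, where the equation for $\varsigma$ is analytic in $\mu$ and reduces at $\mu=0$ to

$$\det\big[(M_0\varsigma^2+\varsigma)\mathbf I+\mathbf K\big]=0 .$$

At $M_0=\operatorname{Re}\Lambda/(\operatorname{Im}\Lambda)^2$, this equation has the simple pair $\pm j\operatorname{Im}\Lambda$ and four roots in the open left half-plane. The crossing is transversal, since $d\varsigma/dM_0=-\varsigma^2/(1+2M_0\varsigma)$ has positive real part. It persists for small $\mu$. Take $\mu$ small enough that (10) also holds, and apply the Hopf theorem with parameter $M_0$. ∎

Theorems 2 and 4 give the classification: *under Assumption 1, constants $\rho_0$ and $\nu$ for which (10) guarantees an energy function on $\Omega$ exist if and only if the controller is power regulating.*

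Two consequences follow. First, an inverter that delivers active power and stays locked under a current limit cannot hold that power at arbitrarily low voltage. Some voltage restriction is therefore unavoidable.

Second, Theorem 4 applies to the constant-current model with $I^d\ne0$. With one GFL inverter, the residual $\mathbf\Gamma$ of [1] vanishes, and the damping condition [1, (36)] holds near the equilibrium for large $\mathbf D$. The derivative formula [1, (30)] would then exclude the oscillation just constructed, so that formula is not exact. The difference arises in [1, (25)–(26)], where each potential is differentiated only with respect to the angles of its own inverter type. This does not affect the simulations reported there.

### E. Exact Damping Threshold for a Given Group of Inverters

Now fix the inverters and their network. Collect the GFL states in $\xi$ and substitute (1) into (5), obtaining the *plant*

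$$\dot\xi=f_p(\xi,\theta),\qquad \mathbf F=\mathbf F(\xi,\theta). \tag{16}$$

An *extension* adds GFM inverters, with positive inertia and damping, and lossless branches among the GFM buses and the slack bus. Each branch adds a term $-\kappa\cos(\theta_k-\theta_{k'}-\alpha)$ to $W$, with $\kappa>0$ and phase shift $\alpha$. An extension leaves (16) and the original $\mathbf M$ and $\mathbf D$ unchanged.

Fix a steady state $p^s=(\xi^s,\theta^s)$ of (16) and an open operating region containing it. A *motion* is a solution of (16) in that region, with $\theta(t)$ any continuous, piecewise $C^1$ function. A *cycle* is a motion with equal endpoints and nonconstant $\theta$. Let $\mathcal O$ be the set of points on motions from $p^s$ to $p^s$. Define the damping index

$$\sigma=\sup_{\text{cycles in }\mathcal O}\ \frac{\oint\mathbf F^\top\dot\theta\,dt}{\oint\dot\theta^\top\mathbf D\dot\theta\,dt}. \tag{17}$$

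It is the largest ratio of GFL work to GFM dissipation over a cycle. Multiplying $\mathbf D$ by a constant divides $\sigma$ by that constant.

**Theorem 5.** *Suppose that the linearization of (16) at $p^s$ is controllable from $\theta$.*

*(a) If $\sigma<1$, every extension has a locally bounded energy function on the states with $(\xi,\theta)\in\mathcal O$.*

*(b) If $\sigma>1$, some extension has an oscillation in that set, and so has no energy function there.*

The main step is to turn an imposed cycle into a free oscillation. Let $C^r_\tau$ denote the $\tau$-periodic $C^r$ functions. Call a smooth $\tau$-periodic cycle *regular* if

$$(\Delta\xi,\Delta\theta)\mapsto\Delta\dot\xi-\partial_\xi f_p\,\Delta\xi-\partial_\theta f_p\,\Delta\theta$$

maps $C^1_\tau\times C^2_\tau$ onto $C^0_\tau$. This holds if $1$ is not a Floquet multiplier of $\partial_\xi f_p$. It also holds if the linearization is controllable on a subinterval.

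**Lemma 1.** *If work exceeds dissipation on a regular cycle, then there are extensions with oscillations whose plant components are arbitrarily close to that cycle.*

*Proof. Step 1: an ideal potential.* Add two GFM inverters of unit inertia, moving according to $\theta_{m+1}+j\theta_{m+2}=\frac12e^{2\pi jt/\tau}$. Choose their common damping so that the total dissipation equals the work. This damping is positive by hypothesis.

Put $N=m+2$. The enlarged angle vector $\Theta(t)$ traces an embedded closed curve in the torus $\mathbb T^N$. Every smooth periodic $\mathbf g(t)$ with $\oint\mathbf g^\top\dot\Theta\,dt=0$ is the gradient, along this curve, of a smooth function on $\mathbb T^N$. Indeed, on a tubular neighborhood take

$$\Theta(t)+\mathbf n\ \mapsto\ \int_0^t\mathbf g^\top\dot\Theta\,dt'+\mathbf g(t)^\top\mathbf n,\qquad \mathbf n\perp\dot\Theta(t),$$

and multiply by a cutoff. Apply this to $\mathbf g=(\mathbf F,0,0)-\mathbf M\ddot\Theta-\mathbf D\dot\Theta-\nabla W$, using the enlarged matrices. The resulting function $W_1$ makes the cycle an exact solution when it is added to $W$.

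*Step 2: robustness.* Regard the residuals of the plant and swing equations as a map from $C^1_\tau\times C^2_\tau$ to $C^0_\tau\times C^0_\tau$. Its derivative at the cycle is Fredholm. By regularity, its range and the smooth forcings of the swing equations together span a dense subspace. Finitely many such forcings therefore complete the range.

By Step 1, each of these forcings is produced by a further potential together with a change in the damping of the two added inverters. This gives a family of potentials $W_\lambda$ and dampings, affine in a finite-dimensional parameter $\lambda$, that agrees with Step 1 at $\lambda=0$. The derivative of the residual map with respect to $(\xi,\Theta,\lambda)$ is onto. By the inverse function theorem on a complement of its kernel, every sufficiently $C^1$-small perturbation of this map has a nearby zero. It remains to realize such a perturbation by an extension.

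*Step 3: potentials of lossless networks.* Let $Z(\Theta)=1+\sum_kc_ke^{j\Theta_k}$ with $c_k>0$ and $\sum_kc_k<1/10$. Expand $|Z|=Z^{1/2}\bar Z^{1/2}$ binomially. The Fourier coefficient with index $\mathbf r\in\mathbb Z^N$ is a power series in $c$. Its monomial $\prod_kc_k^{|r_k|}$ arises from exactly one product of terms and has a nonzero coefficient. Hence, for almost every $c$, no Fourier coefficient of $|Z|$ vanishes. Fix such a $c$.

Every real trigonometric polynomial is then of the form $-\int_{\mathbb T^N}\gamma(\alpha)|Z(\Theta-\alpha)|\,d\alpha$, with $\gamma$ a real trigonometric polynomial. Adding a constant to $\gamma$ changes this potential only by a constant, so $\gamma$ can be made positive. Taking Riemann sums, $W_\lambda$ is approximated in $C^2$, up to a constant, by finite sums

$$-\sum_\alpha\kappa_\alpha(\lambda)\,|Z(\Theta-\alpha)|, \tag{18}$$

with weights that are affine in $\lambda$ and positive for $|\lambda|\le1$.

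*Step 4: one GFM inverter for each term.* For a term with weight $\kappa$ and shift $\alpha$, add an inverter with angle $\psi$, zero set point, inertia $\kappa\mu^2$ and damping $2\kappa\mu$. Connect it to the slack bus with strength $\kappa$, and to inverter $k$ with strength $\kappa c_k$ and phase shift $\alpha_k$. These branches have potential $-\kappa\operatorname{Re}(Ze^{-j\psi})$, where $Z=Z(\Theta-\alpha)$. At $\psi=\arg Z$, they exert exactly the forces of the corresponding term in (18).

For periodic $\Theta$, the new swing equation is

$$\psi=\Big(1+\mu\frac{d}{dt}\Big)^{-2}\big[\psi+\operatorname{Im}(Ze^{-j\psi})\big].$$

The linear operator has norm $1$ on $C^0_\tau$, and it changes a $C^1$ function $y$ by at most $2\mu\|\dot y\|_\infty$. The bracket maps $|\psi|\le1/2$ into itself with Lipschitz constant at most $1/4$, and it fixes $\arg Z$. The contraction principle gives a periodic solution $\psi=\arg Z+O(\mu)$, smooth in $\Theta$.

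The same estimate applies to the linearized equation. It shows that the derivatives of $\psi$ and $\arg Z$ in a direction $\Delta\Theta$ differ by $O(\mu)\|\Delta\Theta\|_{C^1}$. Both bounds are uniform on bounded subsets of $C^2_\tau$.

Substitute these solutions into the remaining equations. For an accurate sum (18), and then for small $\mu$, the resulting residual map is $C^1$-close to that of Step 2. Its zero is the required oscillation. ∎

*Proof of Theorem 5.* By controllability, all points near $p^s$ can be reached from $p^s$, and steered back, by small smooth inputs $\dot\theta$ in a fixed time. A fixed input acts on $(\xi,\theta)$ as a local diffeomorphism. It follows that $\mathcal O$ is open. It also follows that, near each point of $\mathcal O$, the outward and return motions can be chosen with bounded work and dissipation.

(a) Choose $\max(\sigma,0)\le\sigma'<1$. Following [14], let

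$$\mathcal S(p)=\inf\int\big(\sigma'\dot\theta^\top\mathbf D\dot\theta-\mathbf F^\top\dot\theta\big)dt,$$

over motions from $p^s$ to $p$. An outward motion bounds $\mathcal S$ above. The integral is nonnegative on cycles, so a return motion bounds $\mathcal S$ below. Thus $\mathcal S$ is locally bounded on $\mathcal O$.

By concatenation, the increase of $\mathcal S$ along a motion is at most the integral along that motion. In any extension, let $\Theta$ collect all GFM angles and put $V=\frac12\dot\Theta^\top\mathbf M\dot\Theta+W+\mathcal S$, with the enlarged $\mathbf M$, $\mathbf D$ and $W$. Then

$$V(t_2)-V(t_1)\le-(1-\sigma')\int_{t_1}^{t_2}\dot\Theta^\top\mathbf D\dot\Theta\,dt .$$

(b) Take a cycle in $\mathcal O$ whose work exceeds its dissipation. Move from $p^s$ to this cycle, repeat it many times, return to $p^s$, and rest there for a unit of time. Work still exceeds dissipation.

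Smooth $\theta$, and remove the resulting small endpoint error by a small smooth input during the rest. Work and dissipation change arbitrarily little, and the linearization remains controllable during the rest. The new cycle is therefore regular and lies in $\mathcal O$. Lemma 1 applies. ∎

Thus, apart from the case $\sigma=1$, nothing is gained by searching beyond the classical energy plus a plant term, if the method is to work in every extension.

Lemma 1 also shows that the original inverters need not have the large inertias used in Theorem 4. For the plant in (15), drive $(\theta_1,\theta_2)$ around a circle of small radius $r$ at a low frequency $\omega$. The stable GFL subsystem responds with a regular cycle. For the appropriate orientation, the work is $r^2(c+O(\omega))+O(r^3)$ with $c>0$, while the dissipation is $O(\omega r^2)$. Some extension therefore oscillates, whatever inertia and damping these two inverters have.

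## IV. Numerical Example

The following values are evaluated directly from the formulas; no simulation is involved. One GFM inverter is connected to the slack bus through a reactance of $0.5$ p.u. Both voltages are $1$ p.u. The inverter has $P^{\rm ref}=0.5$ p.u. and $M=10/\omega_b$, where $\omega_b=120\pi$ rad/s. A GFL inverter (6), with $S^{\rm ref}=0.5$ p.u. and $T=10$ ms, is connected to the GFM bus through $X=0.1$ p.u.

### A. Damping Requirement

Take $U_{\min}=0.7$. Then $A=1$, $g=0.5/0.49$ and $\rho\approx0.10$. Condition (8) holds when $\omega_bD\ge3.85$ p.u. This corresponds to a swing damping ratio of about $2.4\%$.

### B. Critical Energy

Put $\tilde w=we^{-j\theta}$ and take

$$\Omega_0=\{-7\pi/6\le\theta\le5\pi/6,\ |\tilde w-1|\le1/4\}.$$

Up to a constant, (7) is $\frac12M\dot\theta^2-2\cos\theta-\theta$ plus a function of $\tilde w$ alone.

With $\theta$ frozen, the disc $|\tilde w-1|\le1/4$ is invariant by (13). It contains exactly one steady state, because $\tilde w\mapsto1+0.05j/\overline{\tilde w}$ is a contraction of the disc. Inequality (9) remains valid for frozen $\theta$, so the function of $\tilde w$ is smallest at that steady state.

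The SEP has $\theta=\pi/6$, and the closest UEP has $\theta=5\pi/6$. By (13), leaving through the edge of the disc requires $|\dot\theta|>17.8$ rad/s, and hence $V>4.2$. Therefore

$$V_{cr}=V_{\rm UEP}=2\sqrt3-2\pi/3\approx1.37\ \text{p.u.}$$

In this example the full equal-area value is certified with the GFL dynamics retained.

## V. Conclusions

This paper has characterized the existence of energy functions for lossless systems with GFM and GFL inverters. Finite GFM damping provides a local energy function on all sufficiently strong networks exactly when the GFL controller regulates its active power. For a proportional PLL with power feedforward in an inductive network, the function is explicit and its damping constant is sharp. For a given controllable group of inverters, the index (17) gives the exact threshold over all lossless extensions.

The oscillations constructed here exclude energy functions, but they are not shown to be attracting. The function in Theorem 5(a), unlike those in Theorems 1 and 2, is not shown to be continuous, and the case $\sigma=1$ is left open. Network losses, line dynamics, GFM voltage dynamics and GFM current limits lie outside the model. A closed-form function with a sharp constant for PI-type PLLs remains to be found.
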